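# ACTION-ANGLE COORDINATES FOR THE FISHER GEOMETRY OF SCALAR ARMA MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open dense subset of full measure of the scalar Gaussian ARMA$(p,q)$ model, $p\ge q$, is parametrized by $p-q$ partial autocorrelations and two interlacing sets of canonical correlations between past and future, each with a phase or a sign. For circular complex series we prove that these coordinates separate the Kähler form of the Fisher metric into $p+q$ identical one-variable terms. For real series we obtain the Jeffreys measure as an explicit product. Exact volume formulas follow in the complex case. The case $p<q$ is covered by inverting the spectrum.

## 1. INTRODUCTION

A parametric family is well understood when we have coordinates that are statistically meaningful, range over a simple set, and display its geometry. Autoregressive models have such coordinates. They are flat for the exponential connection, their partial autocorrelations vary freely, and the divergence of a process from white noise is a sum of one term for each order. These properties are lost when a moving average part is added. Poles and zeros can cancel, the Fisher matrix then degenerates, and its determinant couples every pole with every zero.

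Amari (1987, Chapter 7) showed that the manifold of all Gaussian spectra is $\alpha$-flat for every $\alpha$. He derived a Pythagorean decomposition for nested flat models and asked how their approximation error decreases with the order. He ended by pointing to the global geometry of ARMA models, which are not flat and lie outside that theory. We show that they have a different exact structure. They are completely integrable, and their action variables are the amounts of information carried by the canonical correlations between past and future.

Brockett (1976) studied the topology of spaces of rational functions, and Ravishanker, Melnick and Tsai (1990) computed the local geometry of ARMA models. Choi and Mullhaupt (2015) observed that the Fisher metric of complex filters is Kählerian; Oda and Komaki (2021) used this to construct priors. Barndorff-Nielsen and Schou (1973) parametrized autoregressions by partial autocorrelations, and Monahan (1984) applied their map to the two ARMA polynomials separately. Canonical correlations were brought into time series modelling by Akaike (1975) and related to Hankel operators by Jewell and Bloomfield (1983). They also form part of the balanced parametrizations of Ober (1991).

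The closest work comes from another field. Gérard and Grellier (2012, 2017) proved that a generic Hankel operator of finite rank is determined by its singular values, those of its shift, and as many angles. They also proved that these are action-angle variables for the *linear* $L^2$ structure on Hankel symbols. We use their inverse spectral theorem. The symbol of a time series, however, depends nonlinearly on the spectrum, and the Fisher structure is not the linear one.

Our main results are as follows. Let $p\ge q$. On an open dense subset of full measure of the scalar model there are coordinates $\zeta=(\alpha,\lambda,\mu)$. Here $\alpha$ consists of $p-q$ partial autocorrelations, and $|\lambda_j|,|\mu_k|$ are partial canonical correlations. For circular complex series the Kähler form of the Fisher metric is

$$\omega=\frac i2\sum_{r=1}^{p+q}\frac{d\zeta_r\wedge d\bar\zeta_r}{1-|\zeta_r|^2}$$

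(Theorem 4.1). For real series the Jeffreys measure is a product of one-variable weights and the two factors

$$\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j},\qquad \prod_{k<l}\frac{\mu_k-\mu_l}{\mu_k+\mu_l}$$

(Theorem 5.1). As far as we know, both results are new for $q\ge1$. The first reduces to the symplectic theorem of Gérard and Grellier in the limit of small correlations. We do not claim that the coordinates diagonalize the metric itself, and we do not treat vector series.

Chapter 2 attaches a Hankel symbol to a spectrum, and Chapter 3 constructs the coordinates. These two chapters adapt known material, with proofs because we need the exact formulas. Chapter 4 treats complex series and Chapter 5 real series. Chapter 6 derives a decomposition of information, exact volumes, and a bound on the approximation error.

## 2. SPECTRA AND THEIR HANKEL SYMBOLS

### 2.1 Metric and symplectic form

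We write $\int$ for the mean over the circle $|z|=1$, and $\langle g,h\rangle=\int g\bar h$. Let $\mathcal H$ be the Hardy space, $\Pi$ the orthogonal projection onto it, and $\tau g=(g-g(0))/z$ the backward shift. Let $\mathcal P_n$ be the space of polynomials of degree less than $n$. A rational function is *stable* if it has no pole in the closed unit disc.

By a spectrum we mean a positive rational function $S$ on the circle, up to a constant factor. The factor is Fisher-orthogonal to all other parameters and is omitted. We have

$$S\propto|A|^{-2},\qquad A(0)=1,$$

with $A$ and $1/A$ stable. If $A$ has real coefficients, $S$ describes a real stationary Gaussian series. In general it describes a circular complex one.

Put $\eta=\log A\in z\mathcal H$. We use the metric $\|d\eta\|^2$. It is the Fisher information per observation for real series, and half of it for complex series. Its Kähler form is

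$$\omega=\frac i2\int d\eta\wedge d\bar\eta,\qquad \omega(X,Y)=\operatorname{Im}\langle Y,X\rangle. \tag{2.1}$$

The model $M_{p,q}$ consists of the spectra for which $A=Q/P$ in lowest terms, with $P(0)=1$, $\deg P=q$ and $\deg Q\le p$. It is a complex manifold of dimension $p+q$. Its tangent vectors $\delta A$ fill the space $z\mathcal P_{p+q}/P^2$, and its volume element is $dv=\omega^{p+q}/(p+q)!$. The real series form a submanifold $M^{\mathbb R}_{p,q}$, whose volume element $dv_{\mathbb R}$ is the Jeffreys measure.

The map $S\mapsto1/S$ sends $\eta$ to $-\eta$ and exchanges the two orders. We therefore assume throughout that

$$m=p-q\ge0 .$$

### 2.2 Partial autocorrelations

We recall the Schur algorithm (Simon, 2005). Normalize $\int S=1$. Then

$$S=\frac{1-|f|^2}{|1-zf|^2}$$

for a unique stable $f$ with $|f|<1$ on the closed disc, and every such $f$ occurs. Let $o$ be stable with stable inverse, $|o|^2=1-|f|^2$ on the circle, and $o(0)>0$. Then

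$$A=o(0)(1-zf)/o. \tag{2.2}$$

Define $\alpha=f(0)$ and $f_1$ by $f=(\alpha+zf_1)/(1+\bar\alpha zf_1)$. Let $S_1$ and $o_1$ be associated with $f_1$. The map $S\mapsto(\alpha,S_1)$ is a bijection onto the product of the unit disc and the set of spectra. Substitution gives

$$o=\frac{\sqrt{1-|\alpha|^2}\;o_1}{1+\bar\alpha zf_1},\qquad
A=(1-\alpha z)(1-z\beta f_1)\frac{o_1(0)}{o_1},\qquad
\beta=\frac{z-\bar\alpha}{1-\alpha z}. \tag{2.3}$$

Iteration yields spectra $S_n$, functions $o_n$, and numbers $\alpha_0=\alpha,\alpha_1,\dots$. Up to complex conjugation, the $\alpha_n$ are the partial autocorrelations.

### 2.3 The symbol

For a stable $u$, define the antilinear operator $H_ug=\Pi(u\bar g)$ on $\mathcal H$. In this formula $u$ may be replaced by any bounded function whose projection is $u$. We have

$$\langle H_ug,h\rangle=\langle H_uh,g\rangle,\qquad \tau H_u=H_uz=H_{\tau u}.$$

The *symbol* of $S$ is

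$$u=\Pi\psi,\qquad \psi=-\bar zA/\bar A. \tag{2.4}$$

We write $H=H_u$ and $H_n=H_{\tau^nu}$. Since $HA=-\Pi(\bar zA)=-\tau A$,

$$A=1-zH_uA. \tag{2.5}$$

This identity holds also for nonrational $A$ with $A(0)=1$ and $A,1/A$ bounded and analytic.

The following is a form of the theory of Adamjan, Arov and Krein (1968).

**Lemma 2.1.** *The map $S\mapsto u$ is a bijection from the spectra onto the stable $u$ with $\|H_u\|<1$. If $P$ has degree at most $p$ and no zero in the closed disc, then $A\in\mathcal P_{p+1}/P$ if and only if $u\in\mathcal P_p/P$.*

*Proof.* The operator $H$ has finite rank and norm at most one. If $\|Hg\|=\|g\|$, then $\psi\bar g\in\mathcal H$. Hence $\bar z\bar g/\bar A$ lies in both $\mathcal H$ and $\mathcal H^\perp$, so $g=0$. Thus $\|H\|<1$, and (2.5) determines $A$ from $u$.

Conversely, let $\|H_u\|<1$. For $0\le t\le1$ solve $A_t=1-tzH_uA_t$. The solution moves continuously in a finite-dimensional space of stable functions, and $A_0=1$.

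Suppose that $A_t$ has no zero in the open disc, and put $\psi_t=-\bar zA_t/\bar A_t$. The Hankel operators of $\Pi\psi_t$ and $tu$ agree on $A_t$. The kernel of their difference is closed and invariant under multiplication by $z$, and $A_t$ is outer. Hence $\Pi\psi_t=tu$. If $A_t=(1-\bar cz)g$ with $|c|=1$ and $g$ stable, then $\psi_t\bar g=\bar cg$, which contradicts $\|tH_u\|<1$. So no zero of $A_t$ can reach the circle, and $A_1$ defines a spectrum with symbol $u$.

If $A=Q/P$ with $\deg Q\le p$, both $\Pi(P\psi)=-\Pi(\bar zQ/\bar A)$ and $\Pi(P(\psi-u))$ lie in $\mathcal P_p$. Hence $Pu\in\mathcal P_p$. If $u\in\mathcal P_p/P$, this $\tau$-invariant space contains the range of $H$, and (2.5) gives $A\in\mathcal P_{p+1}/P$. ∎

**Lemma 2.2.** *The symbol of $S_1$ is $\tau u$, and*

$$u(0)=\alpha\,o_1(0)^2+\int zf_1\bar o_1/o_1. \tag{2.6}$$

*Moreover, $g_0=(1-H^2)^{-1}1$ satisfies*

$$g_0=\frac1{o(0)\,o},\qquad Hg_0=fg_0. \tag{2.7}$$

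*Proof.* Equations (2.2) and (2.3) give

$$\psi=\frac{f\bar o}{o}-\frac{\bar z\,\bar o^{\,2}}{1-\bar z\bar f},\qquad
\frac{f\bar o}{o}=\frac{zf_1\bar o_1}{o_1}+\frac{\alpha\,\bar o_1^{\,2}}{1+\alpha\bar z\bar f_1}.$$

The first identity shows that $u=\Pi(f\bar o/o)$. The second then proves the first two assertions. Finally, $H(1/o)=f/o$ and $H(f/o)=\Pi(|f|^2/o)=1/o-o(0)$, which gives (2.7). ∎

The nonzero singular values of $H_n$ are the canonical correlations between $\{X_t:t<0\}$ and $\{X_t:t\ge n\}$, conditionally on $X_0,\dots,X_{n-1}$. To see this, represent the observation $X_t$ by $z^t/A$. The spans of $\{X_t:t\ge0\}$ and $\{X_t:t<n\}$ become $\mathcal H$ and $z^n(\bar A/A)\mathcal H^\perp$. Once their intersection is removed, they make the same acute angles as their orthogonal complements (Halmos, 1969). The cosines are therefore the singular values of

$$g\mapsto(1-\Pi)(z^n\bar Ag/A)=-\bar z\,\overline{H_ng}. \tag{2.8}$$

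## 3. CANONICAL CORRELATION COORDINATES

### 3.1 Definition of the coordinates

Let $V_q$ be the set of stable functions $N/P$ in lowest terms with $\deg N<\deg P=q$, and put $V_0=\{0\}$. By Kronecker's theorem, $u\in V_q$ if and only if $H_u$ and $H_{\tau u}$ both have rank $q$. Their common range is then $\mathcal P_q/P$.

Lemma 2.1 shows that $S\in M_{p,q}$ if and only if $\tau^mu\in V_q$. Together with Lemma 2.2, this gives a bijection

$$S\longmapsto(\alpha_0,\dots,\alpha_{m-1},\tau^mu) \tag{3.1}$$

from $M_{p,q}$ onto the product of $m$ discs and $\{u\in V_q:\|H_u\|<1\}$. It is smooth in both directions by (2.4)–(2.6).

In the rest of this chapter, $u\in V_q$ denotes the last component of (3.1), and $H=H_u$, $K=\tau H$. We have

$$K^2=H^2-\langle\,\cdot\,,u\rangle u,\qquad Hg-zKg=\langle u,g\rangle. \tag{3.2}$$

By the first relation, the singular values $\rho_j$ of $H$ and $\sigma_k$ of $K$ interlace. We call $u$, and $S$, *generic* when

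$$\rho_1>\sigma_1>\rho_2>\dots>\rho_q>\sigma_q>0 .$$

For generic $u$, let $x_j$ and $y_k$ be its projections on the eigenlines of $H^2$ and $K^2$ for $\rho_j^2$ and $\sigma_k^2$. None of them vanishes, since otherwise $H^2$ and $K^2$ would share a positive eigenvalue. Define complex numbers $\lambda_j,\mu_k$ by

$$Hx_j=\bar\lambda_jx_j,\qquad Ky_k=\mu_ky_k. \tag{3.3}$$

Then $|\lambda_j|=\rho_j$ and $|\mu_k|=\sigma_k$. These moduli are the canonical correlations of the original series given $m$ and $m+1$ intermediate observations, respectively.

**Theorem 3.1.** *The generic spectra form an open dense subset $M^\circ_{p,q}$ of full measure in $M_{p,q}$. The map*

$$\zeta=(\alpha_0,\dots,\alpha_{m-1},\lambda_1,\dots,\lambda_q,\mu_1,\dots,\mu_q)$$

*is a diffeomorphism of $M^\circ_{p,q}$ onto the set*

$$|\alpha_n|<1,\qquad 1>|\lambda_1|>|\mu_1|>\dots>|\lambda_q|>|\mu_q|>0. \tag{3.4}$$

*The same statements hold for real series, with real $\zeta$.*

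In view of (3.1), this is the inverse spectral theorem of Gérard and Grellier. Formula (3.7) below is also theirs.

### 3.2 The inverse map

*Proof of Theorem 3.1.* Put $a_j=\|x_j\|^2$ and $b_k=\|y_k\|^2$. The first relation in (3.2) gives

$$x_j=a_j\sum_k\frac{y_k}{\rho_j^2-\sigma_k^2},\qquad
y_k=b_k\sum_j\frac{x_j}{\rho_j^2-\sigma_k^2}. \tag{3.5}$$

Apply the second relation to $x_j$ and to $y_k$, and use (3.3) and (3.5). With $\mathbf 1=(1,\dots,1)^T$, we obtain

$$Cy=\mathbf 1,\qquad C^Tx=\mathbf 1,\qquad
C_{jk}(z)=\frac{\bar\lambda_j-z\mu_k}{|\lambda_j|^2-|\mu_k|^2}. \tag{3.6}$$

The matrix $C(0)$ is invertible, being a Cauchy matrix with rescaled rows. Since $u=\sum_jx_j$,

$$u=\mathbf 1^TC^{-1}\mathbf 1,\qquad \delta u=-x^T(\delta C)y. \tag{3.7}$$

Thus $(\lambda,\mu)$ determines $u$, and each depends smoothly on the other.

To prove surjectivity, take $\lambda,\mu$ as in (3.4), with moduli $\rho,\sigma$. Define $\nu\in\mathbb R^q$ by

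$$\nu_j^2=\prod_k(\rho_j^2-\sigma_k^2)\Big/\prod_{i\ne j}(\rho_j^2-\rho_i^2),\qquad \nu_j>0.$$

The matrix $\operatorname{diag}(\rho_j^2)-\nu\nu^T$ has eigenvalues $\sigma_k^2$ and real orthonormal eigenvectors. Let $\mathsf H$ be the antilinear map on $\mathbb C^q$ that multiplies the $j$-th standard vector by $\bar\lambda_j$. Let $\mathsf K$ be the one that multiplies the $k$-th of these eigenvectors by $\mu_k$. Put $G=\mathsf K\mathsf H^{-1}$ and $c=\mathsf H^{-1}\nu$. Then

$$G^*G=1-\langle\,\cdot\,,c\rangle c,\qquad G\mathsf H=\mathsf HG^*.$$

An eigenspace of $G$ for an eigenvalue of modulus one is therefore orthogonal to $c$ and invariant under $\mathsf H$. It must be trivial, because $c$ is cyclic for $\mathsf H^2$. Hence $G^n\to0$, and

$$Uw=\sum_{n\ge0}\langle G^nw,c\rangle z^n$$

defines an isometry into $\mathcal H$ with $UG=\tau U$.

Put $u=U\nu$. Since $\langle U\mathsf HU^*z^r,z^s\rangle=\langle G^{r+s}\nu,c\rangle$, we have $H_u=U\mathsf HU^*$ and $\tau H_u=U\mathsf KU^*$. So $u$ belongs to $V_q$ and has the prescribed coordinates.

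By (3.3) and (3.7), $u$ has real coefficients exactly when $\lambda,\mu$ are real. Finally, nongeneric points are the zeros of the resultant of the characteristic polynomials of $H^2$ and $K^2$ on $\mathcal P_q/P$. This resultant is a rational function of the real and imaginary parts of the coefficients of $N$ and $P$. By the construction above it is not identically zero, even for real coefficients. Its zero set is thus closed and null in both cases. ∎

For example, the ARMA$(1,1)$ filter $A=(1-az)/(1-bz)$ has

$$\lambda=\frac{a-b}{1-\bar ab},\qquad \mu=b\bar\lambda. \tag{3.8}$$

## 4. SYMPLECTIC STRUCTURE OF COMPLEX MODELS

### 4.1 The normal form

For $w$ in the unit disc, put

$$J(w)=-\log(1-|w|^2),\qquad
\Omega(w)=\frac i2\,\frac{dw\wedge d\bar w}{1-|w|^2}=\frac12\,dJ(w)\wedge d\arg w .$$

The number $J(w)$ is the mutual information of two circular Gaussian variables with correlation $w$.

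**Theorem 4.1.** *For circular complex series and $p\ge q$, the Kähler form on $M^\circ_{p,q}$ is*

$$\omega=\sum_{n=0}^{m-1}\Omega(\alpha_n)+\sum_{j=1}^q\Omega(\lambda_j)+\sum_{k=1}^q\Omega(\mu_k). \tag{4.1}$$

*In particular, the $p+q$ informations $J(\zeta_r)$ Poisson-commute, and $(J(\zeta_r)/2,\ \arg\zeta_r)$ are action-angle coordinates.*

We first split off the partial autocorrelations and then treat the case $p=q$.

### 4.2 One step of the Schur algorithm

The form $\sum_n\Omega(\alpha_n)$ is the Ablowitz–Ladik structure on Schur parameters. Killip and Nenciu (2007) express it through spectral data for finitely supported measures. Here we need its relation to (2.1).

**Lemma 4.2.** *On any smooth family of spectra, $\omega(S)=\Omega(\alpha)+\omega(S_1)$.*

*Proof.* For a family $F$ in $z\mathcal H$, write $\omega[F]=\frac i2\int dF\wedge d\bar F$. Put

$$L=\log(o_1(0)/o_1),\qquad N=-\log(1-|f_1|^2).$$

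Since $L+\bar L=N-\int N$, every family $F$ in $z\mathcal H$ satisfies

$$\omega[L+F]=\omega[L]+\omega[F]+\int dN\wedge d\operatorname{Im}F. \tag{4.2}$$

Let $F=\log(1-w)$, where $w\in z\mathcal H$ and $|w|=|f_1|$ on the circle. Direct differentiation gives the pointwise identity

$$\tfrac i2\,dF\wedge d\bar F+dN\wedge d\operatorname{Im}F=\Omega(w).$$

Consequently

$$\omega[L+\log(1-w)]=\omega[L]+\int\Omega(w). \tag{4.3}$$

For $w=zf_1$, the left side is $\omega(S_1)$.

By (2.3), $\eta=\ell+L+F$, where $\ell=\log(1-\alpha z)$ and $F=\log(1-z\beta f_1)$. On the circle $\beta=z\exp(-2i\operatorname{Im}\ell)$, so (4.3) gives

$$\omega[L+F]=\omega(S_1)-\int dN\wedge d\operatorname{Im}\ell .$$

In $\omega[\eta]$, the last integral cancels the cross term of $\ell$ and $L$, by (4.2). Also $\omega[\ell]=\Omega(\alpha)$.

There remains the cross term of $\ell$ and $F$. Cauchy's formula gives

$$\int dF\wedge d\bar\ell=-(dF/z)\big|_{z=\bar\alpha}\wedge d\bar\alpha .$$

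At $z=\bar\alpha$ we have $\beta=0$, and hence $dF/z=f_1(\bar\alpha)\,d\bar\alpha/(1-|\alpha|^2)$. The cross term vanishes. ∎

### 4.3 The flow of a canonical correlation

Now let $p=q$. The next lemma is the central step. It shows that the Hamiltonian field of a canonical correlation for the Fisher structure is a scalar multiple of its Hamiltonian field for the linear structure on symbols.

**Lemma 4.3.** *Let $S$ be generic and $n\in\{0,1\}$. Let $H_ng=\rho g$, with $\rho>0$ and $\|g\|=1$. There is a bounded $Y\in z\mathcal H$ such that*

$$\delta\rho=\operatorname{Re}\langle\delta\eta,Y\rangle \tag{4.4}$$

*for every tangent vector $\delta\eta$. The variation $\delta\eta=iY$ changes the symbol by*

$$\delta u=i(1-\rho^2)z^ng^2. \tag{4.5}$$

*Proof.* Put $\phi=\bar z^n\psi$. The equation $H_ng=\rho g$ says that

$$\phi\bar g=\rho g+\bar z\bar h \tag{4.6}$$

for a stable $h$. Conjugate (4.6), multiply by $\phi$, and use $|\phi|=1$ and (4.6) again. This gives

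$$\phi zh=(1-\rho^2)g-\rho\bar z\bar h. \tag{4.7}$$

The number $\rho$ is a simple eigenvalue of $H_n$, regarded as a self-adjoint operator for the real inner product. Also $\delta\phi=\phi(\delta\eta-\overline{\delta\eta})$. Hence

$$\delta\rho=\operatorname{Re}\int\delta\phi\,\bar g^2
=\operatorname{Re}\int(\delta\eta-\overline{\delta\eta})(\rho|g|^2+\bar z\bar h\bar g)
=\operatorname{Re}\langle\delta\eta,zhg\rangle .$$

So (4.4) holds with $Y=zhg$.

For $\delta\eta=iY$, equations (4.6) and (4.7) give

$$\delta\phi=i\{(\phi zh)g+(\phi\bar g)\bar z\bar h\}
=i\{(1-\rho^2)g^2+\bar z^2\bar h^2\}.$$

The mixed terms have cancelled. Since $n\le1$, we have $\Pi(z^n\bar z^2\bar h^2)=0$, and $\delta u=\Pi(z^n\delta\phi)$ is (4.5). ∎

*Proof of Theorem 4.1.* By Lemmas 2.2 and 4.2, it suffices to treat $p=q$. Equations (3.5)–(3.7) give

$$\frac{\partial u}{\partial\arg\lambda_j}=\frac{i\bar\lambda_jx_j^2}{a_j},\qquad
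\frac{\partial u}{\partial\arg\mu_k}=\frac{iz\mu_ky_k^2}{b_k}. \tag{4.8}$$

Let $\zeta_r$ be one of the coordinates and $\rho=|\zeta_r|$. Take $n=0$ if it is $\lambda_j$, and $n=1$ if it is $\mu_k$. By (3.3), the vector $g$ of Lemma 4.3 has square $\bar\lambda_jx_j^2/(\rho a_j)$ or $\mu_ky_k^2/(\rho b_k)$, respectively. Thus in both cases

$$\partial u/\partial\arg\zeta_r=i\rho z^ng^2 .$$

A variation of $u$ determines that of $\eta$. Indeed, by (2.5), $\delta u=0$ implies $\delta A=-zH\delta A$, and so $\delta A=0$. Comparison with (4.5) therefore gives

$$\frac{\partial\eta}{\partial\arg\zeta_r}=\frac{i\rho}{1-\rho^2}\,Y .$$

By (2.1) and (4.4), every tangent vector $X$ satisfies

$$\omega\Big(X,\frac{\partial}{\partial\arg\zeta_r}\Big)
=\frac{\rho\,d\rho(X)}{1-\rho^2}=\frac12\,dJ(\zeta_r)(X).$$

The difference of the two sides of (4.1) is thus a closed form whose contraction with every angular direction is zero. By Cartan's formula it is invariant under rotation of the angles, so it is the pullback of a form in the moduli $|\zeta_r|$ alone. We may compute it on the section where all $\zeta_r$ are positive. There $\eta$ has real coefficients, and both sides of (4.1) restrict to zero. The difference vanishes. ∎

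## 5. VOLUME ELEMENT OF REAL MODELS

### 5.1 The product formula

The form $\omega$ vanishes on the real model. Nevertheless, Theorem 4.1 leads to its volume element.

Give $\alpha_n$ the *level* $n$, each $\lambda_j$ the level $m$, and each $\mu_k$ the level $m+1$. The level is the number of observations on which the correlation is conditioned. Put

$$w_n(t)=\begin{cases}(1-t^2)^{-1/2},&n\text{ even},\\ (1+t)^{-1},&n\text{ odd},\end{cases}
\qquad R(\lambda)=\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}.$$

Every factor of $R(\lambda)$ and of $R(\mu)$ is positive at real points of (3.4).

**Theorem 5.1.** *For real series and $p\ge q$, the Jeffreys measure on the generic part of $M^{\mathbb R}_{p,q}$ is*

$$dv_{\mathbb R}=R(\lambda)R(\mu)\prod_{n=0}^{m-1}w_n(\alpha_n)\,d\alpha_n
\prod_{j=1}^qw_m(\lambda_j)\,d\lambda_j\prod_{k=1}^qw_{m+1}(\mu_k)\,d\mu_k. \tag{5.1}$$

The proof compares real and imaginary variations. Let $F$ be a diffeomorphism of complex manifolds that commutes with conjugation. At a real point its differential sends a real vector $X$ to $F_+X$, and $iX$ to $iF_-X$, where $F_\pm$ are real linear maps. Define the *distortion*

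$$\chi(F)=|\det(F_-^{-1}F_+)|.$$

It is multiplicative under composition and equals one for holomorphic maps.

Take $F:\zeta\mapsto\eta$, with an orthonormal basis of the real tangent space at $\eta$. The density of $dv_{\mathbb R}$ is $|\det F_+|$, and that of $dv$ is $|\det F_+\det F_-|$. By Theorem 4.1, the latter is $\prod_r(1-\zeta_r^2)^{-1}$. Therefore

$$dv_{\mathbb R}=\chi(F)^{1/2}\prod_r(1-\zeta_r^2)^{-1/2}\,d\zeta_r. \tag{5.2}$$

### 5.2 Distortion of the inverse spectral map

**Lemma 5.2.** *At a real point of (3.4), the map $(\lambda,\mu)\mapsto u\in V_q$ has distortion $R(\lambda)^2R(\mu)^2$.*

*Proof.* The real tangent space at $u=N/P$ is $W=\mathcal P_{2q}/P^2$, with real coefficients. Put $e_j=x_j^2/a_j$ and $e'_k=y_k^2/b_k$. By (4.8), the imaginary coordinate directions give the basis $e_j,\ ze'_k$ of $W$. We claim that the real directions are

$$\frac{\partial u}{\partial\lambda_j}=1+(1-z^2)\sum_k\frac{\mu_k^2e'_k}{\lambda_j^2-\mu_k^2},\qquad
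z\frac{\partial u}{\partial\mu_k}=1-(1-z^2)\sum_j\frac{\lambda_j^2e_j}{\lambda_j^2-\mu_k^2}. \tag{5.3}$$

To prove this, let $\Theta(s)=\prod_j(s-\lambda_j^2)/\prod_k(s-\mu_k^2)$. By (3.2),

$$\Theta(s)=1-\sum_k\frac{b_k}{s-\mu_k^2},\qquad
\frac1{\Theta(s)}=1+\sum_j\frac{a_j}{s-\lambda_j^2}.$$

Fix $z$ and define

$$\Phi(t)=\sum_k\frac{t-z\mu_k}{t^2-\mu_k^2}\,y_k-1,\qquad
\Psi(t)=\sum_j\frac{\lambda_j-zt}{\lambda_j^2-t^2}\,x_j-1 .$$

Equations (3.5)–(3.7) give

$$\Phi(\lambda_j)=0,\qquad\Phi(-\lambda_j)=-2\lambda_jx_j/a_j,\qquad
\partial u/\partial\lambda_j=-x_j\Phi'(\lambda_j),$$

$$\Psi(\mu_k)=0,\qquad\Psi(-\mu_k)=2z\mu_ky_k/b_k,\qquad
\partial u/\partial\mu_k=-y_k\Psi'(\mu_k).$$

The left sides of the next two identities are rational in $t^2$, tend to one at infinity, and have only simple poles. Computing the residues gives

$$\frac{\Phi(t)\Phi(-t)}{\Theta(t^2)}=1+(1-z^2)\sum_k\frac{\mu_k^2e'_k}{t^2-\mu_k^2},$$

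$$\Psi(t)\Psi(-t)\Theta(t^2)=1+(1-z^2)\sum_j\frac{\lambda_j^2e_j}{t^2-\lambda_j^2}.$$

Let $t\to\lambda_j$ in the first and $t\to\mu_k$ in the second. This proves (5.3).

Let $P_q\ne0$ be the leading coefficient of $P$. We have

$$\mathcal P_{2q+2}=z\mathcal P_{2q}\oplus\operatorname{span}(P^2,zP^2).$$

So there is a unique linear map $T:W\to W$ with

$$z\,Tw\equiv(1-z^2)w\pmod{\operatorname{span}(1,z)}.$$

Its determinant is the ratio of the determinants of the two maps

$$(w,a,b)\mapsto(1-z^2)w+(a+bz)P^2,\qquad (w,a,b)\mapsto zw+(a+bz)P^2$$

from $\mathcal P_{2q}\oplus\mathbb R^2$ to $\mathcal P_{2q+2}$. Up to sign, the first determinant is the resultant of $1-z^2$ and $P^2$, and the second is $P_q^2$. Hence

$$|\det T|=P(1)^2P(-1)^2/P_q^2 .$$

By (5.3), $\partial u/\partial\lambda_j$ is a combination of the $T(ze'_k)$, and $\partial u/\partial\mu_k$ is a combination of the $Te_j$. With $c_0=\det[(\lambda_j^2-\mu_k^2)^{-1}]$, we obtain

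$$\chi=|\det T|\;c_0^2\prod_j\lambda_j^2\prod_k\mu_k^2. \tag{5.4}$$

By (3.7), $P$ divides $\det C(z)$, which has degree at most $q$. Therefore

$$P(z)=\frac{\det C(z)}{c_0\prod_j\lambda_j},\qquad |P_q|=\prod_k|\mu_k|\Big/\prod_j|\lambda_j| .$$

Substitution in (5.4) leaves

$$\chi=\{\det C(1)\det C(-1)/c_0\}^2 .$$

Since $C_{jk}(\pm1)=(\lambda_j\pm\mu_k)^{-1}$, all three determinants are of Cauchy's type. The factors $\lambda_j^2-\mu_k^2$ cancel, and the expression in braces is $\pm R(\lambda)R(\mu)$. ∎

### 5.3 Distortion of the filter

*Proof of Theorem 5.1.* Let $u$ again be the full symbol of $S$. We factor $F$ as

$$\zeta\ \longmapsto\ (\alpha_0,\dots,\alpha_{m-1},\tau^mu)\ \longmapsto\ u\ \longmapsto\ A\ \longmapsto\ \eta .$$

Lemma 5.2 gives the distortion of the first map. The second is triangular by (2.6), and its diagonal blocks are positive scalars or the identity, so its distortion is one. The fourth is holomorphic.

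For the third map, regard each $H_n$ as a linear operator on functions with real coefficients. Differentiate (2.5). Because $H_u$ is antilinear, the real variation $X$ of $u$ and the imaginary variation $iX$ give, respectively,

$$\delta A=-(1+zH)^{-1}zH_XA,\qquad \delta A=-i(1-zH)^{-1}zH_XA .$$

The range of $zH$ lies in $z\mathcal P_p/P$, which is contained in the tangent space $z\mathcal P_{p+q}/P^2$. The determinant of $1\pm zH$ on that space therefore equals $\det(1\pm Hz)=\det(1\pm H_1)$. So the distortion is $1/r_1$, where

$$r_n=\frac{\det(1+H_n)}{\det(1-H_n)} .$$

The matrix of $H_2$ is obtained from that of $H$ by deleting the first row and column. Cramer's rule and (2.7) give

$$\frac{\det(1\mp H_2)}{\det(1\mp H)}=\langle(1\mp H)^{-1}1,1\rangle
=\langle(1\pm H)g_0,1\rangle=\frac{1\pm\alpha_0}{o(0)^2}.$$

Applied to $S_n$, this yields $r_n=r_{n+2}(1+\alpha_n)/(1-\alpha_n)$. Iterate from $n=1$ until the odd member of $\{m,m+1\}$ is reached. The nonzero eigenvalues of $H_m$ and $H_{m+1}$ are the $\lambda_j$ and the $\mu_k$. Hence

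$$\chi(F)=R(\lambda)^2R(\mu)^2\prod_{\zeta_r\text{ of odd level}}\frac{1-\zeta_r}{1+\zeta_r}.$$

Substitution in (5.2) proves (5.1). ∎

As an example, (3.8) and (5.1) give for the real ARMA$(1,1)$ model

$$\frac{|a-b|\,da\,db}{(1-ab)\sqrt{(1-a^2)(1-b^2)}}
=\frac{d\lambda}{\sqrt{1-\lambda^2}}\,\frac{d\mu}{1+\mu},\qquad 0<|\mu|<|\lambda|<1 .$$

The line $a=b$, along which the Fisher matrix degenerates, is contracted to the origin. The new density has the limit one there.

## 6. INFORMATION, VOLUME AND APPROXIMATION

### 6.1 Decomposition of information

Consider the divergence

$$D(S,S')=\int\{S/S'-1-\log(S/S')\},$$

minimized over the scale of $S'$. Up to normalization it is the $(-1)$-divergence of Amari (1987). Let $E_n(S)$ be its minimum over autoregressions $S'$ of order at most $n$. In particular, $E_0$ is the divergence from white noise. The Szegő–Verblunsky formula (Simon, 2005) states that

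$$E_n=-\log o_n(0)^2=\sum_{i\ge n}J(\alpha_i).$$

Put $I(S)=-\log\det(1-H^2)$. This is the mutual information between past and future for a complex series, and twice that information for a real series.

Define $p+q$ nonnegative numbers by

$$s_{n+1}=J(\alpha_n)\quad(0\le n<m),$$

$$s_{m+j}=J(\lambda_j)-J(\mu_j),\qquad t_j=J(\mu_j)-J(\lambda_{j+1})\quad(1\le j\le q),$$

where $\lambda_{q+1}=0$.

**Theorem 6.1.** *Let $p\ge q$. For generic real or complex series,*

$$E_n=\sum_{i=n+1}^ps_i\quad(0\le n\le m),\qquad
I=\sum_{i=1}^pi\,s_i+\sum_{j=1}^qj\,t_j. \tag{6.1}$$

*For complex series, the image of $dv$ under $(s,t)$ is $\pi^{p+q}$ times Lebesgue measure on $[0,\infty)^{p+q}$. Hence, for $c>0$, $\kappa>0$ and $\gamma\ge0$,*

$$v\{I\le c\}=\frac{(\pi c)^{p+q}}{p!\,q!\,(p+q)!},\qquad
\int_{M_{p,q}}e^{-\kappa I-\gamma E_0}\,dv=\frac{\pi^{p+q}}{q!\,\kappa^q\prod_{i=1}^p(\gamma+i\kappa)}. \tag{6.2}$$

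*Proof.* The first relation in (3.2), which holds for every symbol, and (2.7) give

$$\frac{\det(1-H_1^2)}{\det(1-H^2)}=1+\langle(1-H^2)^{-1}u,u\rangle
=\langle(1-H^2)^{-1}1,1\rangle=e^{E_0}. \tag{6.3}$$

This is a case of the identity of Borodin and Okounkov (2000). Applied to $S_m$, it gives $E_m=\sum_j\{J(\lambda_j)-J(\mu_j)\}$, and the first formula in (6.1) follows. Applied to $S_0=S,\dots,S_{m-1}$, it gives

$$I=\sum_{n<m}E_n+\sum_jJ(\lambda_j).$$

Substituting $J(\lambda_j)=\sum_{l\ge j}(s_{m+l}+t_l)$ proves the second formula.

By Theorem 4.1, $dv=\prod_r\frac12\,dJ(\zeta_r)\,d\arg\zeta_r$. The change from the $J(\zeta_r)$ to $(s,t)$ has determinant $\pm1$. By Theorem 3.1, its image is the whole orthant up to a null set. Integration over the angles gives the stated measure, and (6.2) follows from (6.1). ∎

Thus, under the prior proportional to $e^{-\kappa I}dv$ on the complex model, the $s_i$ and $t_j$ are independent exponential variables with rates $i\kappa$ and $j\kappa$. The angles are uniform and independent of them and of each other. Formulas (3.7) and (2.5) and the Schur algorithm then give exact samples from this prior.

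The theorem also measures the singularity at white noise. Under this prior,

$$\Pr\{E_0\le\varepsilon\}\sim(\kappa\varepsilon)^p\qquad(\varepsilon\to0).$$

Near a regular point of a model of the same dimension, the corresponding order is $\varepsilon^{p+q}$. The difference arises because the $q$ variables $t_j$ do not enter $E_0$ at all.

### 6.2 Approximation error

The coordinates also control approximation by lower orders. The argument below is the phase approximation of Jonckheere and Helton (1985), applied to $H_m$.

**Theorem 6.2.** *Let $S$ be any positive rational spectrum, let $p\ge q$, and let $\rho$ be the $(q+1)$-th largest singular value of $H_{p-q}$. There is an ARMA spectrum $S'$, possibly complex, of orders at most $(p,q)$ such that*

$$D(S,S')\le J(\rho).$$

*In particular, for $S\in M^\circ_{p+r,q+r}$ with $r\ge1$, the error is at most $J(\lambda_{q+1})$.*

*Proof.* Put $\phi=z^m\bar A/A$. By (2.8), $\rho$ is the $(q+1)$-th singular value of $g\mapsto(1-\Pi)(\phi g)$. The theorem of Adamjan, Arov and Krein (1971) for rational symbols (see Peller, 2003) gives a Blaschke product $B$ of degree $d\le q$ and a stable $g$ with

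$$\|\phi-g/B\|_\infty=\rho<1 .$$

The winding number of $g/B$ equals that of $\phi$, which is $m$. Hence $g=B'g'$, where $B'$ is a Blaschke product of degree $m+d$ and $g'$ is stable.

Up to unimodular constants, $B=z^d\bar P/P$ and $B'=z^{m+d}\bar Q/Q$, where $\deg P\le q$, $\deg Q\le p$, and neither polynomial vanishes in the closed disc. Put $S'=|P/Q|^2$. The filter of $S/S'$ is $A'=AP/Q$, and $\bar A'/A'$ is a unimodular multiple of $\phi B/B'$. This function is within $\rho$ of the analytic function $g'$, so the Hankel operator of $S/S'$ has norm at most $\rho$. By (6.3),

$$D(S,S')=E_0(S/S')\le-\log(1-\rho^2).\qquad∎$$

The bound is attained when $q=0$ and $S$ is autoregressive of order $p+1$.
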